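# Dynamic Resource Allocation: The Geometry and Arithmetic of the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requests of finitely many types arrive over a finite horizon and compete for several resources. Vera, Arlotto, Gurvich, and Levin organize the state space of this problem around *centroids* and use them to analyze a heuristic with constant regret. We ask whether the exactly optimal policy has the same geometry. The answer depends on a lattice. (i) Suppose that the requests served by the packing linear program (LP), together with the slack resources, generate every request by integer combinations, and that the LP serves fewer than one request per period. Then the optimal policy accepts precisely a centroid once the remaining horizon exceeds a constant. It is *exactly* an additive bid-price control, even where the LP is degenerate. (ii) Otherwise the optimal decision can alternate with the parity of the inventory at every long horizon. Bid prices are optimal at asymptotically almost all states, for all generic rewards and all demand rates on a network, if and only if its consumption matrix is totally equimodular. (iii) For a type with small arrival probability, we find the limiting optimal acceptance threshold.

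**Keywords:** online packing • network revenue management • bid prices • dynamic programming • equimodular matrices

## 1. Introduction

A controller holds a finite inventory of several resources. In each period a request of type $j$ arrives with probability $p_j$ and must be accepted or rejected at once. Acceptance earns $v_j$ and consumes the resources in column $A_j$ of a matrix $A$. The goal is to maximize the expected total reward.

With inventory $x$ and $t$ periods to go, the *budget ratio* is $R=x/t$. The BudgetRatio policy of Vera et al. [19] solves

$$\max\ v'y\quad\text{s.t.}\quad Ay\le R,\quad 0\le y\le p, \tag{1}$$

and accepts type $j$ when $y_j\ge\alpha p_j$, for a fixed $\alpha\in(0,1)$. Its regret is bounded in the horizon and the inventory. The policy divides the space of ratios into action regions. Each region surrounds the budget $A_{\mathcal K}p_{\mathcal K}$ of a *centroid*: a set $\mathcal K$ of types such that (1), at this budget, serves all of $\mathcal K$ and nothing else.

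Figure 1 of [19] shows these regions beside those of the optimal policy, computed numerically for one two-resource example. The theorems of that paper concern only the first picture. We study the second: *does the optimal policy have centroids?*

### 1.1. Methodology: The Sign of an Exponentially Small Margin

Regret bounds cannot settle this question. Near a centroid budget, the values of accepting and rejecting can differ by an amount exponentially small in $t$, and we need the sign of that difference. We first prove that opportunity costs become additive on a lattice. We then tilt the arrival law to move the process to states where the sign is clear, and show that these unlikely paths outweigh all contributions of the opposite sign.

### 1.2. Implications

**1.2.1. Exact Optimality of Bid Prices.** Bid prices are asymptotically optimal but not optimal in general (Talluri and van Ryzin [17]). Under a lattice condition that can be read from (1), they give the optimal decisions exactly until a bounded number of periods remain.

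**1.2.2. An Arithmetic Obstruction.** Without the condition, bid prices can fail at a positive fraction of states, even with large inventories and a nondegenerate LP. We characterize the networks on which this can happen.

**1.2.3. The Aggressiveness Parameter.** Every $\alpha\in(0,1)$ gives constant regret. For a type with small $p_j$, we show that the optimal policy uses an explicit value $\alpha^*=1/2+O(p_j)$.

## 2. Model and Overview of Results

There are $d$ resources and $n$ types, with $v_j>0$, $p_j>0$, and nonzero columns $A_j\in\{0,1\}^d$. We ignore resources that no type uses. Arrivals are independent across periods. With probability $p_0=1-\sum_{j\ge1}p_j\ge0$ nothing arrives; we call this type 0 and never accept it. Inventory is not restocked.

We write $\bar v=\max_jv_j$, $|\cdot|$ for the sup norm, and $a^\pm=\max\{\pm a,0\}$. Positive constants $C,c$ may change from line to line.

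### 2.1. The Optimal Policy

Let $V_t(x)$ be the optimal expected reward over $t$ periods from inventory $x\in\mathbb Z^d_{\ge0}$. The *margin* of type $j$ is

$$w_j(t,x)=v_j+V_t(x-A_j)-V_t(x),$$

with $w_j=-\infty$ if $x\not\ge A_j$, and $w_0=0$. Then $V_0=0$ and

$$V_t(x)=V_{t-1}(x)+\sum_lp_l\,w_l^+(t-1,x). \tag{2}$$

In state $(t,x)$, meaning that $t$ periods remain after the current request, the optimal policy accepts the types in $\mathcal K^*(t,x)=\{j:w_j(t,x)>0\}$. Our results do not depend on how ties are broken.

### 2.2. The Packing LP

Let $\mathrm{LP}(R,D)$ be (1) with $p$ replaced by $D$, and let $\Phi(R,D)$ be its value. We assume the following throughout.

**Assumption 1 (Generic Rewards).** *For all $R,D\ge0$, $\mathrm{LP}(R,D)$ has a unique solution $y(R,D)$.*

The edge directions of the feasible polytopes come from a finite set, so this holds for all $v$ outside finitely many hyperplanes. It allows degeneracy.

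Write $y(R)=y(R,p)$ and $s(R)=R-Ay(R)$. The fully served types, partly served types, and slack resources are

$$\mathcal F(R)=\{j:y_j=p_j\},\qquad \mathcal P(R)=\{j:0<y_j<p_j\},\qquad \mathcal S(R)=\{i:s_i>0\}.$$

We use three standard facts.

- **(L1)** $\Phi$ and $y$ are positively homogeneous and Lipschitz (Mangasarian and Shiau [15]). Every feasible $Y$ satisfies $|Y-y(R,D)|\le C(\Phi(R,D)-v'Y)$ (Hoffman [10]). The constants depend only on $(A,v)$.
- **(L2)** Because $y(R)$ is a vertex, the vectors $A_j$ ($j\in\mathcal P$) and $e_i$ ($i\in\mathcal S$) are linearly independent. We call $R$ *nondegenerate* if there are $d$ of them.
- **(L3)** There is an optimal dual vector $\lambda\ge0$ that vanishes exactly on $\mathcal S$ and whose reduced rewards $r_j=v_j-A_j'\lambda$ are positive on $\mathcal F$, zero on $\mathcal P$, and negative elsewhere (Goldman and Tucker [8]).

**Definition 1 (Spanning Ratio).** Let $\Lambda(R)$ be the set of integer combinations of the columns $A_j$ with $y_j(R)>0$ and the unit vectors $e_i$, $i\in\mathcal S(R)$. The ratio $R$ is *spanning* if $\Lambda(R)$ contains every column of $A$ and $\sum_jy_j(R)<1$.

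Spanning ratios are strictly positive and, by (L1), form an open set. The lattice condition holds in any network if each binding resource has a single-resource type that the LP serves at least partly.

The example behind Figure 1 of [19] has columns $(1,0),(0,1),(1,1),(1,1)$, rewards $4,4,5,1$, and probabilities $1/4$. There every $R>0$ is spanning, except those with $R\ge(3/4,3/4)$.

**Definition 2 (Priced State).** The state $(t,x)$ is *priced* if some $\lambda\ge0$ satisfies $v_j\ge A_j'\lambda$ for $j\in\mathcal K^*(t,x)$ and $v_j\le A_j'\lambda$ for all other feasible types. We require $\lambda_i=0$ if $x_i>t$, since such a resource can never block a request.

### 2.3. Main Results

**Theorem 1 (Geometry of the Optimal Policy).** *Let $\mathcal C$ be a compact set of spanning ratios. There are $\epsilon>0$ and $t_0$ such that the following hold whenever $t\ge t_0$ and $R=x/t\in\mathcal C$.*

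i. *Thresholds: $w_j(t,x)>0$ if $y_j(R)\ge(1-\epsilon)p_j$, and $w_j(t,x)<0$ if $y_j(R)\le\epsilon p_j$.*

ii. *Exact bid prices: some $\lambda\ge0$ vanishing on $\mathcal S(R)$ satisfies $v_j>A_j'\lambda$ for $j\in\mathcal K^*(t,x)$ and $v_j<A_j'\lambda$ for all other types. Hence the state is priced and $\mathcal K^*(t,x)$ is a centroid.*

In particular, if the budget of a centroid $\mathcal K$ is spanning, then on a fixed neighborhood of it the optimal policy accepts exactly $\mathcal K$ for all large $t$. The theorem also has a version along trajectories.

**Corollary 1 (Turnpike).** *Fix $R^*$. Suppose that every ratio sharing an optimal basis of (1) with $R^*$ is spanning. There are $\theta,C,c>0$ with the following property. Run the optimal policy for $T$ periods from an inventory $x^0$ with $|x^0/T-R^*|\le\theta$. Then all but the last $N$ decisions are made at priced states, for a random $N$ with*

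$$\mathbb P[N>\ell]\le Ce^{-c\ell}.$$

*The reward is within $\bar vN$ of the hindsight LP value. Both statements remain true if the policy is computed for $p$ but arrivals follow a law $q$ with $|q-p|\le\theta/2$.*

The hypothesis holds, for example, if $p_0>0$ and each resource $i$ has a single-resource type whose reward exceeds $\lambda_i$ for every optimal dual vector at $R^*$.

A matrix is *totally equimodular* if, for each set of $h$ linearly independent rows, all nonzero $h\times h$ minors of those rows have the same absolute value (Chervet et al. [6, 7]). Totally unimodular matrices, such as those of multinight hotel stays, are examples. An *instance on the network* $A$ is any instance whose consumption vectors are columns of $A$. A column may carry several types (fare classes) or none.

**Theorem 2 (Networks with Optimal Bid Prices).** *If $A$ is totally equimodular, then in every instance on $A$ the fraction of inventories $x\in\{0,\dots,2t\}^d$ for which $(t,x)$ is priced tends to one as $t\to\infty$. If $A$ is not totally equimodular, then in some instance on $A$ satisfying Assumption 1 this fraction is bounded away from one for all large $t$.*

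Theorem 1 leaves open the decisions on at most $d$ partly served types. To address them, fix a nondegenerate $R$ and $j\in\mathcal P(R)$, and put

$$R^\alpha=R+(\alpha p_j-y_j(R))A_j,\qquad \alpha\in[0,1].$$

Along this segment $y_j=\alpha p_j$, and the other coordinates of $y$ and $s$ are constant. Let $\psi(x)$ be the coefficient of $A_j$ when $x$ is expanded in the basis (L2) at $R$. For an arrival of random type $J$, define

$$\xi_0=\psi(A_J)\mathbb 1\{J\in\mathcal F(R)\},\qquad \xi_1=\xi_0+\mathbb 1\{J=j\}.$$

Their means are $\mu_0=\psi(R^0)$ and $\mu_1=\mu_0+p_j$. Let $I_i(\theta)=\sup_\beta\{\beta\theta-\log\mathbb Ee^{\beta\xi_i}\}$ for $i=0,1$.

**Theorem 3 (Optimal Aggressiveness).** *For every $\eta>0$ there are $\bar p,C>0$, depending only on $(A,v,\eta)$, with the following property. Suppose that $p_j\le\bar p$, that $R^0$ is spanning, and that every nonzero number among*

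$$y_l(R),\ \ p_l-y_l(R)\ \ (l\ne j),\qquad s_i(R),\qquad 1-\textstyle\sum_{l\ne j}y_l(R)$$

*is at least $\eta$. Then the equation $I_0(\mu_0+\alpha p_j)=I_1(\mu_0+\alpha p_j)$ has a unique solution $\alpha^*\in(0,1)$, and $|\alpha^*-1/2|\le Cp_j$.*

*If $x_t/t\to R^\alpha$ with $\alpha\in(0,1)$, then for all large $t$ the optimal policy accepts $j$ at $(t,x_t)$ when $\alpha>\alpha^*$ and rejects it when $\alpha<\alpha^*$.*

### 2.4. Related Work

**2.4.1. Constant Regret.** Jasin and Kumar [11] obtain bounded loss under nondegeneracy. Arlotto and Gurvich [2], Bumpensanti and Wang [4], Vera and Banerjee [18], and Vera et al. [19] obtain bounded regret without it, and Li and Zhang [14] do so with a first-order learning algorithm. These results determine the optimal value up to a constant but do not identify optimal actions. We use the constant regret bound as an input.

**2.4.2. Bid Prices and Optimal Policies.** With one resource the optimal policy is a bid-price control (Lee and Hersh [13]). Morton [16] proves monotonicity properties for special networks. For general networks, Talluri and van Ryzin [17] give a counterexample to optimality and prove asymptotic optimality. Jasin and Kumar [12] show the limits of taking bid prices directly from the LP. Akan and Ata [1] and Ata and Akan [3] obtain near-optimal bid-price controls from martingale duality when sales are divisible. We know of no earlier theorem giving exact optimality for indivisible requests in general networks.

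**2.4.3. Lattices and Large Deviations.** The obstruction in Theorem 2 is a stochastic counterpart of the periodicity of integer programs found by Gomory [9]. Total equimodularity arose in the study of box-total dual integrality [6]. The balance of rate functions in Theorem 3 is the one in Chernoff's test between two hypotheses [5].

## 3. Overview of Our Approach

We compare inventories by letting a controller with one inventory simulate the optimal policy for another. This requires knowing roughly how many requests that policy accepts. Proofs of the lemmas are in the appendix.

**Lemma 1 (Concentration).** *Let $Y$ count the requests of each type that the optimal policy accepts over $t$ periods from $x$. With constants depending only on $(A,v)$, for all $\delta>0$,*

$$V_t(x)\ge\Phi(x,tp)-C\sqrt t,\qquad \mathbb P[|Y-y(x,tp)|>\delta t]\le Ce^{-c\delta^2t}.$$

If a type will be accepted later, accepting it now instead costs almost nothing. Write $\Delta_gV_t(x)=V_t(x)-V_t(x-g)$.

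**Lemma 2 (Exchange).** *For $\eta>0$ there are $C,c$, depending only on $(A,v,\eta)$, such that for $t\ge C$ and $R=x/t$:*

i. *If $y_j(R)\ge\eta$, then $w_j(t,x)\ge-e^{-ct}$.*

ii. *If $y_j(R)\le p_j-\eta$, then $w_j(t,x)\le e^{-ct}$.*

iii. *If $s_i(R)\ge\eta$, then $0\le\Delta_{e_i}V_t(x)\le e^{-ct}$.*

Thus a margin can have the wrong sign only by an exponentially small amount. The next lemma lets us compare this error with gains at later times. Here and below, $X_u$ is the inventory when $u$ periods remain.

**Lemma 3 (Propagation).** *Finite margins satisfy $|w_j|\le d\bar v$. Suppose that $x_i>t-u\ge0$ for all $i$.*

i. *If $X$ follows the optimal policy from $X_t=x$, then $w_j(t,x)\ge\mathbb E\,w_j(u,X_u)$.*

ii. *If $X$ follows the optimal policy from $X_t=x-A_j$, then $w_j(t,x)\le\mathbb E\,w_j(u,X_u+A_j)$.*

We also use three consequences of the definitions and (2). When all inventories involved are nonnegative,

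$$w_l(t,x)-w_l(t,x-A_j)=w_j(t,x)-w_j(t,x-A_l), \tag{3}$$

$$w_j(t,x)=w_j(t-1,x)+\sum_lp_l\big[w_l^+(t-1,x-A_j)-w_l^+(t-1,x)\big]. \tag{4}$$

If type $J$ arrives and the optimal policy moves from $X_{u+1}$ to $X_u$, then

$$\text{reward}+V_u(X_u)-V_{u+1}(X_{u+1})=w_J^+(u,X_{u+1})-\sum_lp_lw_l^+(u,X_{u+1}). \tag{5}$$

## 4. The Geometry of the Optimal Policy

At a degenerate ratio the LP value has a kink. The first step is to show that the randomness of the accepted requests smooths $V_t$ along the lattice they generate.

**Lemma 4 (Smoothing).** *A spanning ratio $R^*$ has a neighborhood $U$ such that, for every fixed $g\in\Lambda(R^*)$ and $b>0$,*

$$\sup\big\{|\Delta_gV_t(x)-\Delta_gV_t(\tilde x)|:\ x/t\in U,\ |x-\tilde x|\le b\big\}\to0\quad\text{as }t\to\infty.$$

**Proposition 1 (Sign of the Margin).** *Let $R^*$ be spanning, and take $\lambda,r$ from (L3) at $R^*$. Let $r_j\ne0$ and $\sigma=\operatorname{sign}r_j$. For every $\delta>0$ there are $\varepsilon>0$ and $t_0$ such that*

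$$\sigma w_j(t,x)\ge e^{-\delta t}\qquad\text{whenever } t\ge t_0\text{ and }|x/t-R^*|\le\varepsilon.$$

**Proof.** The sets $\mathcal F,\mathcal P,\mathcal S$ refer to $R^*$. Put $y_0=r_0=0$. Since $\sum_ly_l(R^*)<1$, some $k\in\{0,\dots,n\}$ has $y_k(R^*)<p_k$.

Fix a small ball $U$ around $R^*$ on which Lemma 4 holds. By Lemma 2, there is a $c>0$, fixed for this proof, such that on $U$ and for large $t$,

$$\sigma w_j\ge-e^{-ct}. \tag{6}$$

By the same lemma, $w_l^-$ ($l\in\mathcal F$), $w_l$ ($l\in\mathcal P$), $\Delta_{e_i}V_t$ ($i\in\mathcal S$), and $w_k^+$ are all $o(1)$, uniformly on $U$.

*Step 1: A tilted arrival law.* Write

$$A_j=\sum_{l\in\mathcal F\cup\mathcal P}a_lA_l+\sum_{i\in\mathcal S}b_ie_i$$

with integer coefficients. We have $w_l-r_l=A_l'\lambda-\Delta_{A_l}V_t$ for every $l\ge1$. Telescoping along the representation of $A_j$ and applying Lemma 4 gives

$$w_j-r_j=\sum_{l\in\mathcal F}a_l(w_l^+-r_l)+o(1).$$

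Define a law on $\{0,\dots,n\}$ by

$$q=p-\sigma\theta\sum_{l\in\mathcal F}a_l(e_l-e_k),$$

with $\theta>0$ small enough that $0\le q\le2p$. Since $r_k^+=0$, uniformly on $U$,

$$\sum_l(q_l-p_l)(w_l^+-r_l^+)=-\sigma\theta(w_j-r_j)+o(1). \tag{7}$$

*Step 2: Under $q$ the margin becomes large.* Let $m=\lceil\zeta t\rceil$, where $0<\zeta\le\min\{\delta,c/2,1/4\}$. Take $\zeta$ small enough that, for small $\varepsilon$ and large $t$, we have $x_i>m$ for all $i$ and the ratio cannot leave the concentric ball of half the radius of $U$ within $m$ periods.

Put $\hat x=x$ if $\sigma=1$ and $\hat x=x-A_j$ if $\sigma=-1$. Run the optimal policy from $X_t=\hat x$ for $m$ periods, with arrivals drawn from $q$. Weak duality gives

$$\mathbb E_q[\text{reward}+V_{t-m}(X_{t-m})]\le\lambda'\hat x+\sum_l\big(mq_l+(t-m)p_l\big)r_l^+.$$

Lemma 1, (L1), and the optimality of $\lambda$ at $R^*$ give

$$V_t(\hat x)\ge\lambda'\hat x+t\sum_lp_lr_l^+-C\varepsilon t-C\sqrt t,$$

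with $C$ independent of $\varepsilon$. Subtracting and using (5),

$$\sum_{u=t-m}^{t-1}\mathbb E_q\sum_l(q_l-p_l)\big(w_l^+(u,X_{u+1})-r_l^+\big)\le C\varepsilon t+C\sqrt t.$$

By (7), the average of $\mathbb E_q[\sigma w_j(u,X_{u+1})]$ over these $u$ is at least $|r_j|-C\varepsilon/(\theta\zeta)-o(1)$.

Choose $\varepsilon$ so that $C\varepsilon/(\theta\zeta)\le|r_j|/4$. The inventory $\tilde X_u=X_u+x-\hat x$ is at bounded distance from $X_{u+1}$. By Lemma 4, for large $t$ some deterministic $u\in[t-m,t-1]$ satisfies

$$\mathbb E_q[\sigma w_j(u,\tilde X_u)]\ge|r_j|/2.$$

*Step 3: Return to $p$.* By (6), $\sigma w_j(u,\tilde X_u)+e^{-cu}$ is nonnegative. Every sequence of $m$ arrivals is at least $2^{-m}$ times as likely under $p$ as under $q$. Lemma 3 therefore gives

$$\sigma w_j(t,x)\ge\mathbb E_p[\sigma w_j(u,\tilde X_u)]\ge2^{-m-1}|r_j|-e^{-ct/2}.$$

Because $\zeta\log2<\min\{\delta,c/2\}$, the right-hand side exceeds $e^{-\delta t}$ for large $t$. □

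**Proof of Theorem 1.** (i) Cover the compact set $\{R\in\mathcal C:y_j(R)=p_j\}$ by finitely many open neighborhoods from Proposition 1. By continuity of $y$, they also cover $\{R\in\mathcal C:y_j(R)\ge(1-\epsilon)p_j\}$ for small $\epsilon$. Argue in the same way for $y_j(R)=0$.

(ii) By (i), $\mathcal F(R)\subseteq\mathcal K^*\subseteq\mathcal F(R)\cup\mathcal P(R)$. By (L2), some vector $g$ vanishes on $\mathcal S(R)$ and has $A_j'g=-1$ on $\mathcal P(R)\cap\mathcal K^*$ and $A_j'g=1$ on $\mathcal P(R)\setminus\mathcal K^*$. Add a small positive multiple of $g$ to the vector in (L3). The result has the stated properties. By complementary slackness, it also certifies that serving exactly $\mathcal K^*$ is optimal at the budget $A_{\mathcal K^*}p_{\mathcal K^*}$. □

**Proof of Corollary 1.** Write the LP in standard form, with variables $y$, $D-y$, and $s$. An optimal basis is one that is primal and dual feasible. Its *cell* is the polyhedron of ratios at which it is optimal for (1). Let $\mathcal U$ be the union of the cells containing $R^*$.

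Capping each ratio at 2 preserves $\mathcal U$ and changes neither $y$ nor the margins. The set $\mathcal U\cap[0,2]^d$ is compact, and spanning ratios form an open set. Hence Theorem 1 holds, with one pair $(\epsilon,t_0)$, at all ratios within a fixed distance of $\mathcal U$.

Let $Z^t$ count the last $t$ arrivals. Take $\theta$ small and $t_1$ large. Let $N$ be the largest $t\le T$ such that $t\le t_1$ or $|Z^t/t-p|>\theta$. Hoeffding's inequality and a union bound give the tail bound on $N$.

Suppose that $N<T$, and let $\mathcal B$ be optimal for $\mathrm{LP}(x^0,Z^T)$. There are finitely many bases and feasibility is a closed condition, so for small $\theta$ the cell of $\mathcal B$ contains $R^*$. We show by downward induction on $t\ge N$ that $\mathcal B$ is optimal for $\mathrm{LP}(X_t,Z^t)$ and that the reward so far equals $\Phi(x^0,Z^T)-\Phi(X_t,Z^t)$.

Assume this for some $t>N$. By Hoffman's bound, $X_t/t$ is within $C\theta$ of the cell of $\mathcal B$. Thus Theorem 1 applies at $(t-1,X_t)$, and this state is priced. If the policy accepts a request $j$, then Theorem 1(i) and (L1) give

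$$y_j(X_t,Z^t)\ge t(\epsilon p_j-C\theta)-C\ge1.$$

If it rejects $j$, then likewise $Z^t_j-y_j(X_t,Z^t)\ge1$. Subtracting one from the corresponding basic variable gives a feasible solution of the next LP with the same basis. This completes the induction. The last $N$ periods lose at most $\bar vN$. □

## 5. The Arithmetic Obstruction

**Proof of Theorem 2 (Totally Equimodular Networks).** The degenerate ratios lie in finitely many hyperplanes. It therefore suffices to consider a small neighborhood of a nondegenerate $R>0$.

The rows outside $\mathcal S(R)$ and the columns in $\mathcal P(R)$ form a nonsingular matrix, possibly empty. By Cramer's rule and total equimodularity, every column is an integer combination of the vectors in (L2). Telescoping and Lemma 2 give $w_j=r_j+O(e^{-ct})$ near $R$, for every $j$. Hence $\mathcal F\subseteq\mathcal K^*\subseteq\mathcal F\cup\mathcal P$ for large $t$, and the proof of Theorem 1(ii) applies. □

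For the converse, we build an instance in which one rare, underpriced request is needed to use up the inventory exactly.

**Proof of Theorem 2 (Other Networks).** Some $h$ independent rows have two nonzero maximal minors of different absolute values. Give every other resource an inventory in $(t,2t]$. Those resources never block a request and must have price zero, so we delete them.

Let $Q$ be the submatrix whose minor has the larger absolute value, and $\tilde Q$ the other. Since $0<|\det(Q^{-1}\tilde Q)|<1$, some column $a$ of $\tilde Q$ lies outside $Q\mathbb Z^h$.

*Step 1: The instance.* Put $b=1/(2h)$. For $i=1,\dots,h$, use the following types.

| Type | Column | Reward | Probability |
|---|---|---|---|
| $i$ | $Q_i$ | $Q_i'\lambda$ | $b$ |
| $i^\pm$ | $Q_i$ | $Q_i'\lambda\pm\gamma_i^\pm$ | $\pi$ |
| $*$ | $a$ | $a'\lambda-\gamma$ | $\pi$ |

Here $\lambda\in(1,2)^h$, $\gamma\in(1/8,1/4)$, and $0<\gamma_i^\pm<\min\{1,\,1/(8\|Q^{-1}a\|_1)\}$. These reward vectors fill an open set, so we can fix one that satisfies Assumption 1. We choose $\pi\le b/8$ last. The constants $C,c$ below do not depend on $\pi$.

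If $Q^{-1}R\in[b/4,3b/4]^h$, then $\lambda$ certifies that the LP serves each $i^+$ fully, each $i$ at a rate in $[b/8,3b/4]$, and nothing else. At such ratios and for $t\ge C$, Lemma 2 gives

$$|w_i|\le e^{-ct},\qquad w_{i^\pm}=w_i\pm\gamma_i^\pm. \tag{8}$$

Let $\mathcal X_t=\{x\in a+Q\mathbb Z^h:Q^{-1}x/t\in[b/3,2b/3]^h\}$. For large $t$, these inventories account for a fraction of $\{0,\dots,2t\}^d$ that is bounded away from zero.

*Step 2: Type $*$ is accepted on $\mathcal X_t$.* By (3) and (8), $w_*(t,\cdot)$ varies by at most $Cte^{-ct}$ over $\mathcal X_t$. Pick $x_t\in\mathcal X_t$ at bounded distance from $(bt/2)Q\mathbf 1$, and put $m_t=w_*(t,x_t)$. For large $t$ we also have $x_t\in\mathcal X_{t-1}$. By (8), the terms $l\ne*$ in (4) are $O(e^{-ct})$. Hence

$$m_t\ge m_{t-1}-\pi m_{t-1}^+-Cte^{-ct}. \tag{9}$$

We have $x_t-a=Qz$ for an integer vector $z$ with $z_i=bt/2+O(1)$. Accepting the first $z_i$ requests of each type $i$ shows that

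$$V_t(x_t-a)\ge\lambda'(x_t-a)-1/8$$

for large $t$. Fix $t_1$, independent of $\pi$, such that these estimates hold for $t\ge t_1$ and $\sum_{t>t_1}Cte^{-ct/2}\le1/4$.

If no type of probability $\pi$ arrives, total consumption lies in $Q\mathbb Z^h$, so at least one unit of $x_{t_1}$ is left over. Thus, for small $\pi$,

$$V_{t_1}(x_{t_1})\le\lambda'x_{t_1}-1+(2h+1)\pi t_1^2\bar v\le\lambda'x_{t_1}-7/8.$$

It follows that $m_{t_1}\ge3/4-\gamma\ge1/2$. Require also that $1-\pi\ge e^{-c/2}$. Induction in (9) then gives

$$\frac{m_t}{(1-\pi)^{t-t_1}}\ge\frac12-\sum_{u=t_1+1}^tCue^{-cu/2}\ge\frac14.$$

So $m_t\ge e^{-ct/2}/4$, which eventually exceeds the variation of $w_*$ over $\mathcal X_t$. Hence $w_*>0$ on $\mathcal X_t$ for large $t$.

*Step 3: No prices fit.* By (8), for large $t$ the policy accepts every $i^+$ and rejects every $i^-$ on $\mathcal X_t$. A price vector $\tilde\lambda$ must therefore satisfy $|Q_i'(\tilde\lambda-\lambda)|\le\max\{\gamma_i^+,\gamma_i^-\}$ for all $i$. This gives $|a'(\tilde\lambda-\lambda)|<1/8<\gamma$, so $v_*<a'\tilde\lambda$. But type $*$ is accepted. □

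**Remark 1 (A Checkerboard).** Take three resources, let $Q$ consist of the three pairs, and let $a=e_1$. Then $Q\mathbb Z^3$ is the set of integer vectors with even sum. Since $2a\in Q\mathbb Z^3$, (8) gives $w_*(t,x)+w_*(t,x-a)\to-2\gamma$. On an open set of ratios, and for all large $t$, the optimal policy thus accepts type $*$ when the total inventory is odd and rejects it when the total is even. Its action regions have no limit in the space of ratios.

## 6. The Optimal Aggressiveness

**Proof of Theorem 3.** The sets $\mathcal F,\mathcal P,\mathcal S$ refer to $R$, and we write $w=w_j$. Take $\bar p\le\eta/2$, so that every $R^\alpha$, $\alpha\in[0,1]$, is spanning.

*Step 1: The rate functions.* Since $A_j\in\Lambda(R^0)$, some $l\in\mathcal F$ has $\psi(A_l)\ne0$. The functional $\psi$ comes from a finite set determined by $A$. Also, $p_l\ge\eta$, and each $\xi_i$ vanishes with probability at least $\eta/2$. So the $\xi_i$ are bounded, and their variances are bounded below and differ by $O(p_j)$. These bounds depend only on $(A,\eta)$.

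Taylor expansion of the log-moment generating function gives, for small $|a|$,

$$I_i(\mu_i+a)=\frac{a^2}{2\operatorname{Var}\xi_i}+O(|a|^3),$$

with maximizer $\beta=O(|a|)$. On $[\mu_0,\mu_1]$, $I_0$ increases strictly from zero and $I_1$ decreases strictly to zero. Hence $\alpha^*$ is unique, and $(\alpha^*)^2-(1-\alpha^*)^2=O(p_j)$. This proves $|\alpha^*-1/2|\le Cp_j$.

Let $c$ be the constant of Lemma 2 for $\eta/2$. Choose $\bar p$ so that, on $[\mu_0,\mu_1]$, the quantities $I_0$, $I_1$, and $|\beta|p_j$ are all below $c/2$. From here on, $C$ and $t_0$ may depend on the whole instance.

*Step 2: Reduction to one dimension.* Near the segment and for large $t$, Theorem 1 shows that the types in $\mathcal F$ have positive margins and those outside $\mathcal F\cup\mathcal P$ have negative margins. By Lemma 2, $|w_l|\le e^{-ct}$ for $l\in\mathcal P\setminus\{j\}$. Equations (3) and (4) give

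$$w(t,x)=\sum_{l\in\mathcal F}p_l\,w(x-A_l)+\Big(1-p_j-\sum_{l\in\mathcal F}p_l\Big)w(x)+p_j\big[w^+(x-A_j)-w^-(x)\big]+O(e^{-ct}), \tag{10}$$

where the right-hand side is evaluated at time $t-1$.

Let $\Lambda'$ be the lattice generated by the vectors in (L2) other than $A_j$. It spans the kernel of $\psi$. By Lemma 2, shifting $x$ by one of these generators changes $w$ by $O(e^{-ct})$. Call $(t,x)$ *centered* if

$$x-tR^0-(\psi(x)-t\mu_0)A_j$$

lies in a fixed fundamental parallelepiped of $\Lambda'$. Every state can be centered by a shift in $\Lambda'$, which preserves $z=\psi(x)$.

Define two Markov chains on centered states. In chain 0, each period subtracts $A_J$ if $J\in\mathcal F$ and then recenters, by a bounded shift. Chain 1 does the same with $\mathcal F\cup\{j\}$. In chain $i$, $z$ is a random walk with steps $-\xi_i$. Let $P_i$ be its transition operator. Then (10) implies

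$$w^-\le P_0w^-+Ce^{-ct},\qquad w\ge P_1w-w^-(t-1,x)-Ce^{-ct}, \tag{11}$$

$$w^+\le P_1w^++Ce^{-ct},\qquad -w\ge P_0(-w)-w^+(t-1,x-A_j)-Ce^{-ct}. \tag{12}$$

We treat $\alpha>\alpha^*$ using (11). The case $\alpha<\alpha^*$ follows from (12) by changing the signs of $w$ and $z$ and exchanging the indices 0 and 1.

Put $\rho=\mu_0+\alpha p_j$ and fix $\theta\in(\mu_0+\alpha^*p_j,\rho)$. Then $I_1(\theta)<I_0(\theta)<c/2$.

*Step 3: The negative part is small.* Let $\beta>0$ attain $I_0(\theta)$, and put $f(t,z)=(\mathbb Ee^{\beta\xi_0})^te^{-\beta z}$. This is a martingale along chain 0. By Jensen's inequality, $f\ge1$ when $z\le t\mu_0$, and $f\ge e^{-\beta p_jt}\ge e^{-ct/2}$ when $z\le t\mu_1$.

Run chain 0 until $z/t$ leaves $[\mu_0,\mu_1]$ or $t$ falls to a large constant $t_0$. At an exit above $\mu_1$ we have $w^-=0$, by Proposition 1 at $R^1$. In the other cases $w^-\le Cf$. Before stopping, the error in (11) at time $u$ is at most $Ce^{-cu/2}f$. Optional stopping gives $w^-\le Cf$. In particular,

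$$w^-(t,x)\le Ce^{-tI_0(\theta)} \tag{13}$$

for centered states with $\theta\le z/t\le\mu_1$. By Proposition 1, (13) also holds when $z/t$ is slightly above $\mu_1$. It survives bounded shifts in $\Lambda'$.

*Step 4: The positive part is larger.* Center $x_t$, which changes $w$ by $O(te^{-ct})$, and start chain 1 there. Let

$$t_*=\Big\lfloor\frac{\rho-\theta}{\mu_1-\theta}\,t\Big\rfloor.$$

Stop the chain at time $t_*$, or earlier if $|z_u-z_t+(t-u)\theta|>t^{2/3}$. Until then, $z_u=u\theta+(\rho-\theta)t+o(t)$. Hence (13) applies at every visited state, including the last, and to the correction term in (11).

Under the exponential tilt that gives $\xi_1$ mean $\theta$, the chain reaches $t_*$ with probability tending to one. Undoing the tilt, its probability of reaching time $u$ is

$$e^{-(t-u)I_1(\theta)+o(t)},\qquad\text{uniformly in }u\in[t_*,t].$$

If it reaches $t_*$, its ratio is $R^1+o(1)$, so $w\ge e^{-o(t)}$ there by Proposition 1. Iterating the second inequality in (11) up to the stopping time gives

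$$w(t,x_t)\ge e^{-(t-t_*)I_1(\theta)-o(t)}-\sum_{u=t_*}^te^{-(t-u)I_1(\theta)-uI_0(\theta)+o(t)}-Cte^{-ct}.$$

Since $I_0(\theta)>I_1(\theta)$, the sum is at most $e^{-(t-t_*)I_1(\theta)-t_*I_0(\theta)+o(t)}$. Because $t_*$ grows linearly in $t$ and $I_1(\theta)<c/2$, the first term dominates both others. Thus $w(t,x_t)>0$ for large $t$. □

## 7. Concluding Remarks

Centroids were introduced to analyze a heuristic. At spanning ratios they also describe the optimal policy, and additive bid prices are then exactly optimal. Total equimodularity is the exact condition on a network for bid prices to be optimal at asymptotically almost all states in every generic instance.

Three matters remain open.

i. *Nonspanning ratios.* Even in a totally equimodular network, our results do not cover degenerate ratios that fail to be spanning.

ii. *The full limit shape.* Theorem 3 locates a boundary only for a type of small probability, away from the other faces of its cell. We have not shown that the whole action map converges on the spanning set.

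iii. *Horizon and restock.* We have not estimated $t_0$. We also exclude restock, which adds randomness in the directions $e_i$ and may remove the arithmetic obstruction.

## Appendix. Proofs of Lemmas

In each simulation below, the real controller rejects any request that it cannot serve. Consumption only increases over time, so no such rejection occurs when the intended final allocation is feasible. Rewards are at most $\bar vt$, so exponentially unlikely events contribute exponentially small errors.

**Proof of Lemma 1.** Attempt to accept each type-$j$ request independently with probability $y_j(x,tp)/(tp_j)$. The attempted use $D_i$ of resource $i$ has mean at most $x_i$ and variance at most $t$. At most $\sum_i(D_i-x_i)^+$ attempts are blocked. Hence $V_t(x)\ge\Phi(x,tp)-d\bar v\sqrt t$.

By (5), $v'Y-V_t(x)$ is a sum of $t$ martingale differences bounded by $\bar v$. Azuma's inequality gives

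$$\mathbb P\big[\Phi(x,tp)-v'Y>d\bar v\sqrt t+a\big]\le e^{-a^2/(2\bar v^2t)}.$$

The second claim now follows from (L1). □

**Proof of Lemma 2.** (i) From $x-A_j$, copy the optimal policy for $x$, but omit its first acceptance of type $j$. By Lemma 1, such an acceptance occurs except with exponentially small probability, and then the allocation is feasible. Hence $V_t(x-A_j)\ge V_t(x)-v_j-e^{-ct}$.

(ii) We may assume $x\ge A_j$. From $x$, copy the optimal policy for $x-A_j$, and also accept the first type-$j$ request that it rejects. By Lemma 1, (L1), and Hoeffding's inequality, such a request exists except with exponentially small probability.

(iii) From $x-e_i$, copy the optimal policy for $x$. By Lemma 1, it leaves a unit of resource $i$ unused except with exponentially small probability.

None of these constants depends on $p$. □

**Proof of Lemma 3.** From $x$, copy the optimal policy for $x+e_i$. At most one request is blocked, because afterward the real inventory dominates the simulated one. Thus $0\le V_t(x+e_i)-V_t(x)\le\bar v$, which bounds the margins.

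For (i), copy from $x-A_j$ the first $t-u$ optimal decisions for $x$. This is feasible and gives

$$V_t(x-A_j)\ge\mathbb E[\text{reward}+V_u(X_u-A_j)],\qquad V_t(x)=\mathbb E[\text{reward}+V_u(X_u)].$$

Subtracting proves (i). For (ii), exchange the two inventories. □

**Proof of Lemma 4.** By telescoping, it suffices to treat the generators of $\Lambda(R^*)$. Lemma 2 covers $A_j$ for $j\in\mathcal P(R^*)$ and $e_i$ for $i\in\mathcal S(R^*)$. So let $g=A_j$ with $j\in\mathcal F(R^*)$.

Let $\omega$ be an infinite arrival sequence, and let $Z$ count its first $t$ entries. Let

$$\Gamma(x,\omega)=\Phi(x,Z)-v'Y\in[0,\bar vt]$$

be the pathwise regret of the optimal policy from $x$. Then $V_t=H_t-G_t$, where $H_t(x)=\mathbb E\Phi(x,Z)$ and $G_t(x)=\mathbb E\Gamma(x,\omega)$.

We use the constant regret theorem ([19, Theorem 1(i)]; see also [18]): *there is an $M$, depending only on $(A,v,p)$, such that $G_t(x)\le M$ for all $t$ and $x$.* An empty period fits that theorem as a request for an extra resource with no inventory.

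*Step 1: An LP identity.* Choose $k\in\{0,\dots,n\}$ with $y_k(R^*)<p_k$, where $y_0=0$. Then $k\ne j$. Choose $\kappa>0$ such that, for $(R,D)$ near $(R^*,p)$, we have $y_j(R,D)\ge4\kappa$ and, if $k\neq0$, also $D_k-y_k(R,D)\ge4\kappa$. For large $t$ and $(x/t,z/t)$ in this neighborhood,

$$\Phi(x,z)=v_j+\Phi(x-A_j,z-e_j+e_k), \tag{14}$$

where $e_0=0$. Indeed, $y(x,z)-e_j$ solves $\mathrm{LP}(x-A_j,z-e_j)$, and relaxing a slack constraint leaves it optimal.

*Step 2: Relabeling one arrival.* Let $m=\lfloor\kappa t\min\{p_j,p_k\}/2\rfloor$, and let $(a,b)$ be $(j,k)$ or $(k,j)$. Draw $\nu$ uniformly from $\{1,\dots,m\}$, and change the $\nu$th occurrence of $a$ in $\omega$ to $b$. This can be done online. Call the result $\tilde\omega$, with counts $\tilde Z$.

A given sequence can arise by relabeling at exactly those positions that hold a $b$ and precede its $m$th $a$. So the law of $\tilde\omega$ has density

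$$L=\frac{p_a}{mp_b}\cdot\#\{\text{occurrences of }b\text{ before the }m\text{th }a\}$$

with respect to the law of $\omega$. The count is a sum of $m$ independent geometric variables of mean $p_b/p_a$. Hence

$$\mathbb E(L-1)^2=O(1/t),\qquad \mathbb P[L>1+t^{-1/3}]\le e^{-ct^{1/3}}.$$

By the Cauchy–Schwarz inequality, events that are exponentially unlikely for $\omega$ remain so for $\tilde\omega$. Moreover, since $0\le\Gamma\le\bar vt$ and $G_t\le M$,

$$\mathbb E\Gamma(x,\tilde\omega)\le(1+t^{-1/3})G_t(x)+o(1)=G_t(x)+o(1). \tag{15}$$

*Step 3: The regret is flat along $A_j$.* We use two simulations. In both, except with exponentially small probability:

- the relabeling occurs in the first $\kappa t$ periods;
- the arrival counts are close enough to $tp$ for (14) to hold;
- by Lemma 1, the simulated policy accepts more than $\kappa t$ requests of type $j$ and, if $k\ne0$, rejects more than $\kappa t$ of type $k$.

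We work on this event.

From $x$, take $(a,b)=(j,k)$ and simulate the optimal policy for $x-A_j$ on $\tilde\omega$. Accept the relabeled request, whose real type is $j$, and copy the other decisions. If the simulation accepted the fictitious $k$, also accept the next $k$ that it rejects. The real allocation is the simulated one plus $e_j$. By (14), its regret is $\Gamma(x-A_j,\tilde\omega)$. By (15), $G_t(x)\le G_t(x-A_j)+o(1)$.

From $x-A_j$, take $(a,b)=(k,j)$ and simulate the optimal policy for $x$ on $\tilde\omega$. Reject the relabeled request and copy the other decisions. If the simulation rejected the fictitious $j$, omit the next $j$ that it accepts. The real allocation is the simulated one minus $e_j$. By (14) with $z=\tilde Z$, its regret is $\Gamma(x,\tilde\omega)$. Hence $G_t(x-A_j)\le G_t(x)+o(1)$.

Thus $\Delta_{A_j}G_t(x)=o(1)$, uniformly for $x/t$ near $R^*$.

*Step 4: The hindsight value is smooth along $A_j$.* Take $(a,b)=(j,k)$. By (14), $H_t(x)=v_j+\mathbb E\Phi(x-A_j,\tilde Z)+o(1)$, so

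$$\Delta_{A_j}H_t(x)=v_j+\mathbb E[(L-1)\Phi(x-A_j,Z)]+o(1).$$

By (L1), replacing $x$ with $\tilde x$ changes this by at most $C|x-\tilde x|\,\mathbb E|L-1|+o(1)=o(1)$. Together with Step 3, this proves the lemma. □
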